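# How Much Sorting Does ORBGRAND Need? Tight Comparison Bounds for Approaching Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Zhang showed that CDF-ORBGRAND, which uses only hard decisions and reliability ranks, achieves the symmetric capacity. Obtaining the ranks takes about $N\log_2N$ comparisons at blocklength $N$. We determine how far this number can be reduced. The channel is binary-input and memoryless, the code is arbitrary (randomly scrambled if the channel is asymmetric), and the decoder may choose its comparisons adaptively using the codebook. If the reliability has a continuous distribution, $O(N)$ comparisons never achieve the symmetric capacity. Under a regularity condition that holds for the additive white Gaussian noise (AWGN) and Rayleigh fading channels, $cN$ comparisons lose $\Theta(N4^{-c})$ nats against the normal approximation, up to a polylogarithmic remainder. A partially sorted CDF-ORBGRAND attains this bound. In particular, asymptotically one quarter of a full sort is necessary and sufficient to attain the dispersion. For the AWGN channel, we also show that $cN$ arbitrary linear threshold tests leave an optimal gap to capacity of $2^{-(4+o(1))c}$ as $c\to\infty$. On that channel, restricting a decoder to ranks therefore asymptotically doubles the number of tests it needs.

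## I. Introduction

Guessing random additive noise decoding (GRAND) [1] tries error patterns in turn until it finds a codeword. Soft GRAND (SGRAND) [2] orders the patterns by sums of reliabilities, that is, of log-likelihood ratio (LLR) magnitudes. Ordered reliability bits GRAND (ORBGRAND) [3] replaces each reliability by its rank, so that the soft values enter only through a sorter. Its achievable rate is close to capacity on the binary-input AWGN channel [4]. Li and Zhang [5] proved that companding the ranks by the inverse cumulative distribution function (CDF) of the reliability removes the remaining loss. Later work gave a third-order achievable rate for ORBGRAND [6], studied optimal orderings of error patterns [7], and characterized the number of codeword-membership queries needed with random codes [8].

These analyses take the complete ranking as given. Hardware designs sometimes sort only partially [9], which raises the question of how much of the ranking the theorem of [5] requires. Related bounds are known for fixed symbolwise quantizers [10] and for approximate sorting under a distortion criterion [11]. They do not cover a decoder that uses the codebook to decide what to compare next. Lower bounds on decoding complexity near capacity are known for parity-check representations [12], message passing [13], and circuit layouts [14]. Those bounds restrict computation, which is free in our setting.

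This paper answers the question with matching bounds. With $c$ comparisons per symbol, the smallest gap to the symmetric capacity is $\Theta(4^{-c})$ on channels satisfying Assumption 2 below. The bound is uniform in $c$, so it also locates the threshold for second-order optimality, at $\frac14N\log_2N$ comparisons. The converse holds for every code, with a scrambler on asymmetric channels. If only continuity of the reliability distribution is assumed, the gap is still positive for every finite $c$.

We then allow comparisons between weighted sums of reliabilities. This model contains SGRAND, Viterbi decoding, and min-sum decoding. On the AWGN channel the smallest gap becomes $2^{-(4+o(1))c}$. Such tests thus save a factor of two and no more, and $O(N)$ of them cannot achieve capacity. To our knowledge, no superlinear lower bound for arbitrary capacity-achieving codes was known in either model.

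The proofs borrow several tools. Both converses use a change of measure in the manner of the meta-converse [15]. The geometric lemma behind the first combines Stanley's poset polytopes [16] with the entropy-optimal point used by Kahn and Kim [17], and it views comparisons digit by digit, as in [18]. The partial sort is a form of samplesort [19]. The second converse freezes nearly tight constraints, an idea from [20]. The matching construction uses multilevel coding [21] and polarization [22], [23].

Section II gives the model. Section III treats rank-based decoders, and Section IV treats linear tests. Section V concludes. The lemmas are proved in the Appendices.

## II. Preliminaries

Underlined symbols are vectors, rates are in nats, and $\Phi$ is the standard Gaussian CDF.

### A. System Model

The channel is memoryless, with inputs $\pm1$ and output densities $q^\pm$. For a uniform input $X$ with output $Y$, we use the following symbols.

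| Symbol | Meaning |
|---|---|
| $T=\ln\frac{q^+(Y)}{q^-(Y)}$ | LLR |
| $S=\operatorname{sgn}T$ | hard decision |
| $\Lambda=\lvert T\rvert$ | reliability, with CDF $\Psi$ |
| $E=\mathbf 1(S\ne X)$ | hard-decision error |

Let $p_0(t)=1/(1+e^{-t})$ and $p_1(t)=1-p_0(t)$, so that $\Pr[E=b\mid Y]=p_b(\Lambda)$. The information density is $\ln(2p_E(\Lambda))$. Its mean $I$ is the symmetric capacity, its variance $V$ is the dispersion, and all its moments are finite.

The second derivative of $\ln(1+e^{-t})$ is at most $1/4$. Hence, for all real $s$ and $t$,

$$\sum_b p_b(t)\ln\frac{p_b(t)}{p_b(s)}\le\frac{(t-s)^2}{8},\qquad \sum_b\frac{p_b(t)^2}{p_b(s)}\le e^{(t-s)^2/4}.\tag{1}$$

**Assumption 1.** $\Lambda$ is finite and $\Psi$ is continuous.

This implies $V>0$. The sharp bounds need a stronger condition.

**Assumption 2.** $\Lambda$ has a density $\psi$, and for some $a,\beta>0$,

$$\psi(t)\ge a\,(1-\Psi(t))\ \text{ for almost all }t\ge0,\qquad\int_0^\infty\psi(t)^{1+\beta}\,dt<\infty.$$

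Assumption 2 holds for the AWGN channel, where $\Lambda$ is a folded Gaussian. It also holds for Rayleigh fading known to the receiver, where $\Lambda$ is a mixture of two exponentials.

A code consists of $M$ words $\underline x(w)\in\{\pm1\}^N$, and the message $W$ is uniform. The channel inputs are $X_i=D_ix_i(W)$, where the scrambler $\underline D$ is uniform on $\{\pm1\}^N$, independent of $W$, and known to the decoder.

On an output-symmetric channel the scrambler changes nothing, since $D_iT_i$ is distributed as the unscrambled LLR and is independent of $D_i$. On other channels it makes $I$ the relevant limit. The independent and identically distributed (i.i.d.) code ensemble of [5] is invariant under scrambling, so our converse covers it on every channel considered.

### B. Rank-Based Decoders

**Definition 1.** A *rank-based decoder with budget $c$* knows the code, $\underline D$, and $\underline S$. It adaptively asks at most $cN$ questions of the form "is $\Lambda_i<\Lambda_j$?" and then outputs a message or declares failure. Its computation is unrestricted.

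Let $M^*(N,\epsilon,c)$ be the largest size of a code that such a decoder can decode with average error probability at most $\epsilon$. Let $C_{\rm rank}(c)$ be the supremum of the rates achievable with vanishing error probability. We may take decoders to be deterministic, because the best random seed can be fixed.

Without abandonment, the GRAND variants of [5] implement the rule

$$\hat w=\arg\min_w\sum_{i=1}^N\gamma_i\,\mathbf 1\big(S_i\ne D_ix_i(w)\big).\tag{2}$$

CDF-ORBGRAND uses $\gamma_i=\Psi^{-1}(r_i/(N+1))$, where $r_i$ is the rank of $\Lambda_i$. It has budget $\log_2N$.

We now define *partially sorted CDF-ORBGRAND*, with an integer parameter $k\ge0$.

1. Sort the first $n=\lfloor N/\log_2N\rfloor$ reliabilities, using at most $N$ comparisons.
2. For each $i\le N$, define $\rho_i=\#\{l\le n:\Lambda_l\le\Lambda_i\}$ and $\hat\xi_i=-\ln(1-\rho_i/(n+1))$. A question "is $\hat\xi_i\ge v$?" takes at most one comparison with the sorted sample. Ask it for $v=1,2,\dots$ until the answer is no, and then bisect $k$ times. This finds $\tilde\xi_i=2^{-k}\lfloor2^k\hat\xi_i\rfloor$ with at most $\hat\xi_i+1+k$ comparisons.
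3. Apply (2) with $\gamma_i=\Psi^{-1}(1-e^{-\tilde\xi_i})$.

The decoder declares failure if it would exceed $(k+4)N$ comparisons. This can happen only when $\sum_i\hat\xi_i>2N$.

## III. Comparison Cost of Rank-Based Decoding

One might expect $c$ answers per symbol to locate each reliability to within about $2^{-c}$, which suggests a loss of $4^{-c}$ by (1). Counting answers cannot prove this, as the following example shows.

**Example 1.** Suppose arbitrary yes-or-no questions about the channel output are allowed. The decoder can ask for the binary digits of the maximum-likelihood message. It then achieves capacity with at most one question per symbol.

A converse must therefore use the form of the questions.

### A. Main Result

Fix $\epsilon\in(0,1)$, and denote the normal approximation by

$$\Gamma_N=NI+\sqrt{NV}\,\Phi^{-1}(\epsilon).$$

In this section, constants in $O(\cdot)$ depend only on the channel and $\epsilon$. In particular, $c$ may vary with $N$.

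**Theorem 1.**

(a) Under Assumption 1, for every $c\ge0$ there is $\delta(c)>0$, depending only on $c$ and the channel, such that

$$\ln M^*(N,\epsilon,c)\le\Gamma_N-N\delta(c)^2+O(\ln N).$$

(b) Under Assumption 2, there are $\kappa_1,\kappa_2>0$, depending only on the channel, such that for all $c\ge0$,

$$\kappa_1N4^{-c}-O(\ln N)\le\Gamma_N-\ln M^*(N,\epsilon,c)\le\kappa_2N4^{-c}+O(\ln^4N).\tag{3}$$

For $c\ge4$, partially sorted CDF-ORBGRAND attains the right-hand bound.

*Proof:* See Section III-B. ∎

The following consequences are immediate from (3).

**Corollary 1.** Under Assumption 2:

- $\kappa_14^{-c}\le I-C_{\rm rank}(c)\le\kappa_24^{-c}$.
- $\ln M^*(N,\epsilon,c_N)=NI+o(N)$ if and only if $c_N\to\infty$.
- $\ln M^*(N,\epsilon,c_N)=\Gamma_N+o(\sqrt N)$ if and only if $c_N-\frac14\log_2N\to\infty$.

Counting comparisons on average does not remove the gap. Suppose a decoder has vanishing error probability and uses at most $cN$ comparisons on average, with $c$ fixed. When stopped after $(c+1)N$ comparisons, it still succeeds with probability at least $1/(c+1)-o(1)$. By part (a), its asymptotic rate is at most $I-\delta(c+1)^2$.

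### B. Proof of Main Result

We use three lemmas. The first says that the leaves of any comparison tree can be cut into product sets at a cost of $O(N)$ further bits. A *box* is a product of intervals.

**Lemma 1.** Consider a decision tree making at most $K$ comparisons between coordinates of $\underline u\in[0,1)^N$. There are at most $2^{K+25N}$ disjoint boxes, on each of which all answers are constant, that cover all but volume $8^{-N}$.

**Lemma 2.** Under Assumption 1, for every $c\ge0$ there is $\delta=\delta(c)>0$ with the following property. Let $\Lambda_1,\dots,\Lambda_N$ be i.i.d. with CDF $\Psi$, let $\underline b\in\{0,1\}^N$, and let $\mathcal H$ be a union of at most $2^{(c+25)N}$ Euclidean balls of radius $\delta\sqrt{2N}$. Then

$$\Pr\Big[\big(\sqrt{p_{b_i}(\Lambda_i)}\,\big)_{i\le N}\in\mathcal H\Big]\le8^{-N}.$$

Under Assumption 2, one can take $\delta^2=\kappa_14^{-c}$.

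**Lemma 3.** Under Assumption 1, let $\xi_i=-\ln(1-\Psi(\Lambda_i))$. With probability $1-O(1/N)$,

$$\sum_i(\xi_i-\hat\xi_i)^2=O(\ln^4N)\qquad\text{and}\qquad\sum_i\hat\xi_i\le2N.$$

**Converse.** Fix a code and a decoder with budget $c$ and error probability at most $\epsilon$. Let $\mathbb P$ be the true law of $(W,\underline D,\underline Y)$. Under a second law $\mathbb Q$, let $(W,\underline D)$ have the same distribution, and let $\underline Y$ be independent of it and i.i.d. with density $(q^++q^-)/2$. Then

$$\frac{d\mathbb P}{d\mathbb Q}=e^{\imath}\le2^N,\qquad\imath=\sum_{i=1}^N\ln\big(2p_{E_i}(\Lambda_i)\big),\qquad\mathbb Q[\hat W=W]\le\frac1M.\tag{4}$$

Under $\mathbb P$, the summands of $\imath$ are i.i.d. with mean $I$ and variance $V$.

The variables $U_i=\Psi(\Lambda_i)$ are i.i.d. uniform and are almost surely ordered like the $\Lambda_i$. For each $(\underline d,\underline s)$, apply Lemma 1 to the tree that the decoder uses. A *cell* is an event of positive $\mathbb Q$-probability of the form

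$$\mathcal C=\{W=w,\ \underline D=\underline d,\ \underline S=\underline s,\ \underline U\in\mathcal B\},$$

where $\mathcal B$ is one of the resulting boxes. On a cell, $\underline E$ and $\hat W$ are almost surely constant. Under $\mathbb Q[\,\cdot\mid\mathcal C]$, the $Y_i$ are independent.

Summing over $\underline s$ shows that the event of lying in no cell has $\mathbb Q$-probability at most $2^N8^{-N}$. By (4), its $\mathbb P$-probability is at most $2^{-N}$.

Put $A_i=\sqrt{p_{E_i}(\Lambda_i)}$, and take $\delta$ from Lemma 2. Call a cell *thin* if $\sum_i\operatorname{var}_{\mathbb Q}(A_i\mid\mathcal C)\le N\delta^2$, and *thick* otherwise.

By Markov's inequality, at least half of the $\mathbb Q$-mass of a thin cell has $\underline A$ within distance $\delta\sqrt{2N}$ of its conditional mean. Apply Lemma 2 to these balls for each fixed $(w,\underline d,\underline s)$. Then sum over $\underline s$ and average over $(w,\underline d)$. The thin cells have total $\mathbb Q$-probability at most $2\cdot2^N8^{-N}$, and hence total $\mathbb P$-probability at most $2\cdot2^{-N}$.

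Now let $\mathcal C$ be thick, and take moments under $\mathbb Q[\,\cdot\mid\mathcal C]$. Since $A_i\le1$,

$$(\mathbb EA_i)^2=\mathbb E[A_i^2]-\operatorname{var}A_i\le\mathbb E[A_i^2]\,e^{-\operatorname{var}A_i}.$$

Independence gives $\prod_i2\mathbb E[A_i^2]=\mathbb P[\mathcal C]/\mathbb Q[\mathcal C]$. For every $\tau$, therefore,

$$\mathbb P[\mathcal C,\ \imath\le\tau]\le e^{\tau/2}\,\mathbb Q[\mathcal C]\prod_i\sqrt2\,\mathbb EA_i\le e^{(\tau-N\delta^2)/2}\sqrt{\mathbb P[\mathcal C]\,\mathbb Q[\mathcal C]}.$$

Sum this over the thick cells on which $\hat W=W$. The Cauchy–Schwarz inequality and (4) yield

$$1-\epsilon\le\mathbb P[\imath>\tau]+e^{(\tau-N\delta^2-\ln M)/2}+3\cdot2^{-N}.$$

Choose $\tau=\ln M+N\delta^2-\ln N$. Then $\mathbb P[\imath\le\tau]\le\epsilon+O(N^{-1/2})$, so the Berry–Esseen theorem gives $\tau\le\Gamma_N+O(1)$. This proves (a) and the left inequality in (3).

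**Achievability.** For $c<4$, the right inequality in (3) follows from $M^*\ge1$ when $\kappa_2$ is large enough. For $c\ge4$, use i.i.d. uniform codewords and the partially sorted decoder with $k=\lfloor c\rfloor-4$.

By Assumption 2, the map $\xi\mapsto\Psi^{-1}(1-e^{-\xi})$ is $(1/a)$-Lipschitz. It sends $\xi_i$ to $\Lambda_i$ and $\tilde\xi_i$ to $\gamma_i$. By Lemma 3, with probability $1-O(1/N)$ the decoder stays within its budget and

$$\sum_i(\Lambda_i-\gamma_i)^2\le d_N:=2a^{-2}N4^{-k}+O(\ln^4N).\tag{5}$$

Let $E_i(w)=\mathbf 1(S_i\ne D_ix_i(w))$. Rule (2) maximizes

$$\jmath(w)=\sum_i\ln\big(2p_{E_i(w)}(\gamma_i)\big).$$

For $w\ne W$ we have $\mathbb E[e^{\jmath(w)}\mid\underline Y]=1$. So the probability that some wrong message has $\jmath(w)\ge\ln(MN)$ is at most $1/N$. For the true message, (1) gives

$$\mathbb E\big[e^{\imath-\jmath(W)}\mid\underline Y\big]\le\exp\Big(\tfrac14\sum_i(\Lambda_i-\gamma_i)^2\Big).$$

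By (5) and Markov's inequality, $\imath-\jmath(W)\le d_N/4+\ln N$ with probability $1-O(1/N)$. The ensemble error probability is thus at most

$$\mathbb P[\imath\le\ln M+d_N/4+2\ln N]+O(1/N).$$

By the Berry–Esseen theorem, this is at most $\epsilon$ when $\ln M\le\Gamma_N-d_N/4-2\ln N-O(1)$. This completes the proof. ∎

## IV. Extension to Linear Tests

SGRAND compares sums of reliabilities, whereas a sorter compares single reliabilities. This section determines how much the difference is worth on the AWGN channel.

### A. Linear-Test Model

Let $Y=\sqrt PX+Z$, with $Z\sim\mathcal N(0,1)$ and $P>0$ fixed, so that $T=2\sqrt PY$. The channel is symmetric, so we omit the scrambler.

**Definition 2.** A *linear-test decoder with budget $c$* knows the code and $\underline S$. It adaptively asks at most $cN$ questions "is $\langle\underline v,\underline Y\rangle\ge\theta$?", with arbitrary $\underline v\in\mathbb R^N$ and $\theta\in\mathbb R$. Its computation is unrestricted. The supremum of the rates achievable with vanishing error probability is $C_{\rm lin}(c)$.

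The model covers every algorithm that handles the LLRs only by additions, multiplications by constants, and comparisons. It also covers arbitrary digital processing after a threshold quantizer, in which case only the quantizer's tests are counted.

### B. Rate Analysis

**Theorem 2.** For the binary-input AWGN channel with any fixed $P>0$,

$$I-C_{\rm lin}(c)=2^{-(4+o(1))c}\qquad\text{as }c\to\infty.$$

*Proof:* See Sections IV-C and IV-D. ∎

Together with Corollary 1, this gives the least number of tests per symbol needed to come within $\Delta$ of the capacity of this channel, as $\Delta\to0$.

| Tests allowed | Tests per symbol |
|---|---|
| Comparisons of two reliabilities | $\frac12\log_2(1/\Delta)+O(1)$ |
| Arbitrary linear tests | $(\frac14+o(1))\log_2(1/\Delta)$ |

### C. Proof of the Converse

We simulate the decoder by observations that keep the conditional law of $\underline Y$ Gaussian. The strict concavity of the information density then forces a loss.

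Raising $c$ by at most two, we may assume that $c$ is an integer and that the signs are obtained by tests. Put $K=cN$. Fix $\alpha\in(0,1/4)$, take $c$ large in terms of $\alpha$ and $P$, and set

$$\sigma=2^{-c/(1-2\alpha)}.$$

Define $\mathbb P$ and $\mathbb Q$ as in (4). Now

$$\imath=\sum_i\big(\sqrt P\,x_i(W)Y_i-\phi(Y_i)\big),\qquad\phi(y)=\ln\cosh(\sqrt P\,y).\tag{6}$$

Let $G_1,\dots,G_K$ be i.i.d. standard Gaussians, independent of everything else under both laws.

For each $F\subseteq\{1,\dots,K\}$, *simulator $F$* walks down the decoder's tree. It maintains the orthogonal projector $\Pi$ onto the complement of the span of the vectors it has measured exactly. At step $k$, with test $(\underline v,\theta)$, it acts as follows.

1. If $\Pi\underline v=0$, then $\langle\underline v,\underline Y\rangle$ is already known, and it answers correctly.
2. Otherwise it observes $O_k=\langle\underline v,\underline Y\rangle+\sigma\|\Pi\underline v\|G_k$. If $|O_k-\theta|\le c\sigma\|\Pi\underline v\|$, it measures $\langle\underline v,\underline Y\rangle$ exactly, answers correctly, and updates $\Pi$.
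3. In the remaining case it answers as if $\langle\underline v,\underline Y\rangle=O_k$, but reverses that answer if $k\in F$.

It outputs the label $\hat W_F$ of the leaf it reaches. It never uses $W$, so $\mathbb Q[\hat W_F=W]\le1/M$.

Define a random set $F^*$ step by step, by reversing exactly those answers in case 3 that would be wrong. Simulator $F^*$ follows the decoder's true path, and $F^*\subseteq\{k:|G_k|>c\}$.

Let $\mathcal F$ be the family of sets of size at most $2e^{-c^2/2}K$. By the law of large numbers, $\mathbb P[F^*\in\mathcal F]\to1$ as $N\to\infty$. With $h$ the binary entropy function,

$$|\mathcal F|\le e^{N\zeta},\qquad\zeta=c\,h\big(2e^{-c^2/2}\big).$$

For fixed $F$, let $\Omega_F$ consist of $W$ and all observations made by simulator $F$. Its log-likelihood ratio between $\mathbb P$ and $\mathbb Q$ is

$$L_F=-\ln\mathbb E_{\mathbb P}[e^{-\imath}\mid\Omega_F].$$

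**Lemma 4.** For all sufficiently large $c$, with $\mathbb P$-probability tending to one as $N\to\infty$, simulator $F^*$ makes fewer than $(1-\alpha)N$ exact measurements.

**Lemma 5.** Fix $F$. Under $\mathbb P$ and given $\Omega_F$, the vector $\underline Y$ is Gaussian, with some mean $\underline\mu_F$ and covariance at most the identity. Whenever simulator $F$ makes fewer than $(1-\alpha)N$ exact measurements and $\|\underline\mu_F\|\le(\sqrt P+4)\sqrt N$, we have

$$L_F\le\mathbb E_{\mathbb P}[\imath\mid\Omega_F]-N\Delta,\qquad\Delta=\kappa\sigma^4/c^2.$$

Here $\kappa>0$ depends only on $\alpha$ and $P$.

By (6), $\imath$ is a $2\sqrt{PN}$-Lipschitz function of $\underline Y$. Gaussian concentration, applied given $\Omega_F$, shows that for each fixed $F$,

$$\mathbb P\big[\mathbb E_{\mathbb P}[\imath\mid\Omega_F]>\imath+N\Delta/4\big]\le e^{-N\Delta^2/(128P)},$$

$$\mathbb P\big[\|\underline Y-\underline\mu_F\|>2\sqrt N\big]\le e^{-N/2}.$$

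As $c$ grows, $\Delta$ decays exponentially and $\zeta$ decays faster than any exponential. So for large $c$,

$$\zeta<\min\{\Delta^2/(128P),\ \Delta/4,\ 1/2\}.$$

Fix such a $c$ and let $N\to\infty$. By a union bound, with probability tending to one neither of the two events above occurs for any $F\in\mathcal F$. With probability tending to one we also have $\|\underline Y\|\le(\sqrt P+2)\sqrt N$ and $\imath\le N(I+\Delta/4)$.

Lemmas 4 and 5 now give $L_{F^*}\le N(I-\Delta/2)$ with probability tending to one. Consequently,

$$\begin{aligned}\mathbb P[\hat W=W]&\le o(1)+\sum_{F\in\mathcal F}\mathbb P\big[\hat W_F=W,\ L_F\le N(I-\Delta/2)\big]\\&\le o(1)+\frac{e^{N(I-\Delta/2+\zeta)}}{M}.\end{aligned}$$

It follows that

$$I-C_{\rm lin}(c)\ge\frac\Delta4=\frac{\kappa}{4c^2}\,2^{-4c/(1-2\alpha)}.$$

Since $\alpha$ can be arbitrarily small, the converse follows. ∎

### D. Proof of Achievability

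We quantize coarsely and correct the first-order quantization error by linear tests. Polarization makes the number of corrections negligible.

Let $k$ be large, let $\delta=2^{-k}$, and let $n$ be the power of two in $[k^3,2k^3)$. The polar transform is a bijection from uniform bits $B_1,\dots,B_n$ to $n$ channel inputs. Put $I_j=I(B_j;Y^n,B^{j-1})$, so that $\sum_jI_j=nI$.

We use the following form of the polarization theorem [22], [23]. For a binary-input symmetric memoryless channel and $\eta=2^{-n^{0.4}}$, all but $o(n)$ indices $j$ are either *bad*, meaning $I_j\le\eta$, or *good*, meaning $I_j\ge\ln2-\eta$. Call the other indices *intermediate*.

Divide the $N$ symbols into $\lfloor N/n\rfloor$ blocks. For each $j$, an independent i.i.d. outer code supplies the bit $B_j$ of every block. Bad levels have rate zero. The levels are decoded in order.

The decoder first finds $\hat t_i$ with $|T_i-\hat t_i|\le\delta$ for every $i$. A search over the integers followed by $k$ bisections does this with at most $\Lambda_i+1+k$ tests.

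In one block, given $B^{j-1}$, the LLR of $B_j$ is $\ell(\underline T)$, where

$$\ell(\underline t)=\ln\sum_{\underline x\in\mathcal X_0}e^{\langle\underline x,\underline t\rangle/2}-\ln\sum_{\underline x\in\mathcal X_1}e^{\langle\underline x,\underline t\rangle/2}.$$

Here $\mathcal X_b$ is the set of input blocks consistent with $B^{j-1}$ and $B_j=b$. The first and second partial derivatives of each logarithm are means and covariances of variables in $\{\pm\frac12\}$. Those of $\ell$ are therefore at most one in absolute value.

The decoder forms an estimate $\hat\ell$ as follows.

- At a good level, $\hat\ell=\ell(\underline{\hat t})$. The error is at most $n\delta\le1$.
- At an intermediate level, it locates $\langle\nabla\ell(\underline{\hat t}),\underline T-\underline{\hat t}\rangle\in[-n\delta,n\delta]$ to within $n\delta^2$ by $k$ linear tests, and adds the result to $\ell(\underline{\hat t})$. By Taylor's theorem, the error is at most $2n^2\delta^2$.

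When the true earlier levels are supplied, the pairs $(B_j,\hat\ell)$ are i.i.d. across blocks. Level $j$ then supports every rate below

$$I(B_j;\hat\ell)\ge\ln2-\mathbb E[-\ln p_{B_j}(\hat\ell)].$$

With $\ell$ in place of $\hat\ell$, the right side equals $I_j$. At a good level, the inequality $\ln(1+ez)\le e\ln(1+z)$ for $z\ge0$ bounds the loss by $e\eta$. At an intermediate level, (1) bounds it by $n^4\delta^4/2$, because $\hat\ell$ is a function of $(Y^n,B^{j-1})$. A bad level loses at most $\eta$.

A union bound over the first incorrectly decoded level shows that the rate

$$I-e\eta-n^4\delta^4=I-O(k^{12}16^{-k})$$

is achievable as $N\to\infty$.

The corrections take $k\cdot o(n)$ tests per block. By the law of large numbers, a budget of

$$k+2+\mathbb E\Lambda+o(k)=(1+o(1))k$$

tests per symbol is exceeded with vanishing probability, and the decoder declares failure in that case. This completes the proof. ∎

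## V. Conclusion

For continuously distributed reliabilities, no rank-based decoder achieves the symmetric capacity with a linear number of comparisons in our model. Under Assumption 2, rank companding with a partial sort is optimal up to a bounded number of comparisons per symbol and a polylogarithmic number of nats per block. On the AWGN channel, arbitrary linear tests asymptotically halve the number of tests needed for a given gap.

These results count access to the soft values, not total computation. They are asymptotic, and the constants in the converses are too small to give useful figures at practical blocklengths. It remains open whether $4^c(I-C_{\rm rank}(c))$ has an explicit asymptotic form, and whether Theorem 2 extends to non-Gaussian channels.

## Appendix A: Proof of Lemma 1

We ignore the null set of points with equal coordinates. The answers at a leaf of positive volume generate a partial order $\prec$. The region of the leaf is the order polytope

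$$\mathcal O=\{\underline u\in[0,1]^N:u_i\le u_j\text{ whenever }i\prec j\}.$$

On $\mathcal O$, define

$$g_i^-=u_i-\max(\{0\}\cup\{u_j:j\prec i\}),\qquad g_i^+=\min(\{1\}\cup\{u_j:j\succ i\})-u_i,$$

and let $g_i=\min(g_i^-,g_i^+)$.

The chain polytope $\mathcal K$ consists of all $\underline z\ge0$ whose coordinates sum to at most one along every chain of $\prec$. Stanley [16] proved that $\underline u\mapsto\underline g^-$ is a volume-preserving bijection from $\mathcal O$ onto $\mathcal K$. Reversing the order and replacing $u_i$ by $1-u_i$ shows the same for $\underline u\mapsto\underline g^+$.

Let $\underline z^*$ maximize $\prod_iz_i$ over $\mathcal K$. Its coordinates are positive. First-order optimality and the inclusion $\prod_i[0,z_i^*]\subseteq\mathcal K$ give

$$\sum_i\frac{z_i}{z_i^*}\le N\ \text{ on }\mathcal K,\qquad\prod_iz_i^*\le\operatorname{vol}\mathcal O.\tag{7}$$

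Let $f(v)=\max(1,v^{-1/2})$, so that

$$(g_i/z_i^*)^{-1/4}\le\sqrt{f(g_i^-/z_i^*)\,f(g_i^+/z_i^*)}.$$

The Cauchy–Schwarz inequality, the two bijections, and (7) give

$$\begin{aligned}\int_{\mathcal O}\prod_i(g_i/z_i^*)^{-1/4}\,d\underline u&\le\int_{\mathcal K}\prod_if(z_i/z_i^*)\,d\underline z\\&\le\int_{\mathbb R_+^N}\prod_ie^{1-z_i/z_i^*}f(z_i/z_i^*)\,d\underline z\le8^N\prod_iz_i^*.\end{aligned}$$

The last step uses $e\int_0^\infty f(v)e^{-v}dv\le2e+1<8$. Using (7) again,

$$\int_{\mathcal O}\prod_ig_i^{-1/4}\,d\underline u\le8^N(\operatorname{vol}\mathcal O)^{3/4}.$$

There are at most $2^K$ leaves, with total volume one. By concavity,

$$\int_{[0,1)^N}\prod_ig_i^{-1/4}\,d\underline u\le8^N2^{K/4}.\tag{8}$$

For each pair $(i,j)$ compared on input $\underline u$, record the first position at which the binary expansions of $u_i$ and $u_j$ differ. Let $l_i$ be the largest recorded position involving $i$, or zero if there is none. A pair that first differs at position $l$ satisfies $g_i\le|u_i-u_j|\le2^{1-l}$. Hence $2^{l_i}\le2/g_i$.

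Let $\mathcal B(\underline u)$ be the box of points whose $i$-th coordinate shares its first $l_i$ digits with $u_i$, for every $i$. By induction along the path, every point of this box produces the same questions, answers, and recorded positions. Any two such boxes are therefore equal or disjoint.

By (8),

$$\int2^{\sum_il_i/4}\,d\underline u\le2^{(K+13N)/4}.$$

Markov's inequality shows that $\sum_il_i>K+25N$ on volume at most $8^{-N}$. Each remaining box has volume at least $2^{-K-25N}$, which bounds their number. ∎

## Appendix B: Proof of Lemma 2

Define

$$\vartheta(\delta)=\max_b\sup_\mu\mathbb E\exp\big(-(\sqrt{p_b(\Lambda)}-\mu)^2/\delta^2\big).$$

Under Assumption 1, $\sqrt{p_b(\Lambda)}$ has a uniformly continuous CDF, so $\vartheta(\delta)\to0$ as $\delta\to0$. By Markov's inequality and independence, one ball of radius $\delta\sqrt{2N}$ has probability at most $(e^2\vartheta(\delta))^N$. It suffices to choose $\delta$ with $2^{c+25}e^2\vartheta(\delta)\le1/8$.

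Under Assumption 2, let $f_b$ be the density of $\sqrt{p_b(\Lambda)}$. For $t\ge0$,

$$\Big|\frac{d}{dt}\sqrt{p_b(t)}\Big|=\frac{p_0(t)p_1(t)}{2\sqrt{p_b(t)}}\ge\frac{e^{-t}}8.$$

Assumption 2 also gives $1-\Psi(t)\le e^{-at}$. For $0<2\lambda<\min(a,\beta)$, therefore,

$$\int f_b^{1+\lambda}\le8^\lambda\,\mathbb E\big[\psi(\Lambda)^\lambda e^{\lambda\Lambda}\big]\le8^\lambda\sqrt{\mathbb E[\psi(\Lambda)^{2\lambda}]\;\mathbb E[e^{2\lambda\Lambda}]}<\infty.$$

By Hölder's inequality, the probability in the lemma is at most

$$\big(\max_b\|f_b\|_{1+\lambda}\big)^N(\operatorname{vol}\mathcal H)^{\lambda/(1+\lambda)}.$$

Each ball has volume at most $(4\pi e\delta^2)^{N/2}$. With $\delta^2=\kappa_14^{-c}$, we get $\operatorname{vol}\mathcal H\le(2^{25}\sqrt{4\pi e\kappa_1})^N$. A sufficiently small $\kappa_1$, independent of $c$ and $N$, gives the claim. ∎

## Appendix C: Proof of Lemma 3

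The variables $\eta_i=e^{-\xi_i}$ are i.i.d. uniform on $(0,1)$, and

$$\hat\eta_i:=e^{-\hat\xi_i}=\frac{1+\#\{l\le n:\eta_l<\eta_i\}}{n+1}.$$

Given $\eta_i$, the count is binomial with $n$ or $n-1$ trials and success probability $\eta_i$. Put $\lambda=(\ln N)/n=\Theta(N^{-1}\ln^2N)$. By Bernstein's inequality and a union bound, with probability $1-O(1/N)$ every $i$ satisfies

$$|\hat\eta_i-\eta_i|\le C(\sqrt{\lambda\eta_i}+\lambda),\qquad\eta_i\ge N^{-2},$$

where $C$ is an absolute constant.

Choose a constant $C'\ge1$ so that the first bound is at most $\eta_i/2$ whenever $\eta_i\ge\eta_*:=C'\lambda$. For these indices, $(\xi_i-\hat\xi_i)^2=O(\eta_*/\eta_i)$. For the others, $(\xi_i-\hat\xi_i)^2\le4\ln^2N$.

The Chernoff bound for independent variables in $[0,1]$ gives, with probability $1-O(1/N)$,

$$\#\{i:\eta_i<\eta_*\}\le2N\eta_*=O(\ln^2N),$$

$$\sum_{i:\eta_i\ge\eta_*}\frac{\eta_*}{\eta_i}\le2N\eta_*\ln\frac1{\eta_*}=O(\ln^3N).$$

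This proves the first claim.

By Chebyshev's inequality, $\sum_i\xi_i\le3N/2$ with probability at least $1-4/N$. The first claim and the Cauchy–Schwarz inequality give $\sum_i|\xi_i-\hat\xi_i|=O(\sqrt N\ln^2N)$. The second claim follows. ∎

## Appendix D: Proof of Lemma 4

Let $m=\lceil(1-\alpha)N\rceil$. Fix a root-to-leaf path and a set $J$ of $m$ steps on it. Consider the event that simulator $F^*$ follows this path and makes its first $m$ exact measurements at $J$.

The path and $J$ determine the test $(\underline v_k,\theta_k)$ and the projector $\Pi_k$ for each $k\in J$. The event requires $\Pi_k\underline v_k\ne0$ and

$$\big|\langle\underline v_k,\underline Y\rangle+\sigma\|\Pi_k\underline v_k\|G_k-\theta_k\big|\le c\sigma\|\Pi_k\underline v_k\|\qquad\text{for all }k\in J.$$

Condition on $W$, on $\underline G$, and on $\langle\underline v_j,\underline Y\rangle$ for the earlier $j\in J$. Then $\langle\underline v_k,\underline Y\rangle$ is Gaussian with standard deviation $\|\Pi_k\underline v_k\|$. So the inequality for $k$ has conditional probability at most $c\sigma$, and the event has probability at most $(c\sigma)^m$.

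A union bound over paths and sets $J$ gives

$$2^K\binom Km(c\sigma)^m\le\Big(\frac{ec^2}{1-\alpha}\,2^{c/(1-\alpha)}\sigma\Big)^m.$$

By the choice of $\sigma$, this is at most $2^{-m}$ for large $c$. ∎

## Appendix E: Proof of Lemma 5

Given $W$, the vector $\underline Y$ is Gaussian with identity covariance. Each observation is a linear function of $\underline Y$, possibly with fresh Gaussian noise, whose coefficients are determined by earlier observations. By induction, the conditional law given $\Omega_F$ is a Gaussian $\mathcal N(\underline\mu,\Sigma)$.

This law is supported on a translate of the range $\mathcal V$ of the final projector. Its precision form on $\mathcal V$ is

$$\|\underline z\|^2+\sigma^{-2}\sum_k\Big\langle\frac{\Pi_k\underline v_k}{\|\Pi_k\underline v_k\|},\underline z\Big\rangle^2,\tag{9}$$

where the sum runs over the noisy observations. In particular, $\Sigma$ is at most the identity.

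Under the hypotheses, $\dim\mathcal V>\alpha N$. Put $\mu_0^2=2(\sqrt P+4)^2/\alpha$ and $\mathcal J=\{i:|\mu_i|\le\mu_0\}$. At most $\alpha N/2$ indices lie outside $\mathcal J$.

Condition further on $Y_i$ for all $i\notin\mathcal J$. This leaves a Gaussian on an affine subspace of dimension $n'\ge\alpha N/2$. By (9), its precision has trace at most $N+K/\sigma^2\le2cN/\sigma^2$. By the Cauchy–Schwarz inequality, its covariance has trace at least $n'^2\sigma^2/(2cN)$. Gaussian conditioning does not increase variances, so

$$\sum_{i\in\mathcal J}\Sigma_{ii}\ge Ns,\qquad s=\frac{\alpha^2\sigma^2}{8c}.\tag{10}$$

For a standard Gaussian $G$, the heat equation gives

$$\frac d{dv}\mathbb E\phi(\mu+\sqrt vG)=\tfrac12\,\mathbb E\phi''(\mu+\sqrt vG)>0.$$

By compactness, there is $\omega\in(0,1]$, depending only on $\alpha$ and $P$, such that the right side is at least $\omega/2$ for $|\mu|\le\mu_0$ and $0\le v\le2$.

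Let $r=\omega s\le1$ and $\nu=\mathcal N(\underline\mu,(1+r)\Sigma)$. The linear part of (6) has the same mean under the two Gaussians. By (10),

$$\mathbb E_\nu[-\imath]\ge\mathbb E_{\mathbb P}[-\imath\mid\Omega_F]+N\omega rs/2.$$

The relative entropy of $\nu$ with respect to $\mathcal N(\underline\mu,\Sigma)$ is

$$\tfrac12(\dim\mathcal V)\big(r-\ln(1+r)\big)\le Nr^2/4.$$

Changing measure to $\nu$ and applying Jensen's inequality yields

$$-L_F=\ln\mathbb E_{\mathbb P}[e^{-\imath}\mid\Omega_F]\ge\mathbb E_\nu[-\imath]-\frac{Nr^2}4\ge\mathbb E_{\mathbb P}[-\imath\mid\Omega_F]+\frac{N\omega^2s^2}4.$$

This is the claim, with $\kappa=\omega^2\alpha^4/256$. ∎
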